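# Approaching Single-Sender Broadcast Rates in the Multi-Sender Unicast Index Coding Problem with Sparse Side-Information and Random Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-sender unicast index coding problem, $m$ messages are spread over $s$ senders. This paper compares the optimal broadcast rate with that of one sender holding all the messages. The side-information is fixed first, and each message is then stored at $r$ random senders. The bounds hold with high probability when $m$ is at least a sufficiently large polynomial in $s$. If every receiver knows at most $d$ messages, the optimal linear rate is within a factor $1+d/r+\varepsilon$ of the single-sender linear rate, whatever the number of senders. The best factor valid for all $s$ is shown to equal the least storage overhead of a binary linear array code with $d+1$ disjoint recovery sets of size at most $r$. For planar side-information digraphs, and for digraphs with bounded strong components, a replication independent of $s$ also approaches the optimal *non-linear* single-sender rate. This follows from a general theorem: with a suitable placement, many instances of any function can be computed at an amortized cost arbitrarily close to its output length, although no sender sees two inputs of the same instance. A converse for all codes shows that the worst-case excess over the single-sender rate cannot vanish faster than $1/r$.

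## I. Introduction

In the index coding problem (ICP) of Birk and Kol [1], [2], a sender shortens its broadcast by exploiting the messages that the receivers already know. In a storage system the messages lie at many senders, and a sender can combine only what it stores. The basic question about this multi-sender ICP is how much of the single-sender coding gain survives.

Ong et al. [3] bounded the optimal codelength when each receiver knows one message. Thapa et al. [4] analyzed two senders through three single-sender sub-problems. Arunachala et al. [5], [6] completed this analysis for fully-participated interactions. They also gave classes of multi-sender problems whose linear rate is the sum of the rates of the sub-problems. In particular, side-information across senders is useless when no message is replicated [5, Theorem 8]. They noted that three senders already give $2^{42}$ interaction digraphs, and suggested partitioning large problems into small ones. General inner and outer bounds appear in [7], [8], and those of [8] give the sum-capacity for four messages with equal link capacities. Porter and Wootters [9] showed that linear codes lose at most a factor of two when the senders are the receivers themselves. To our knowledge, no earlier result gives near-optimal rates for typical placements on many senders.

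This paper studies such placements, with each message stored at $r$ random senders. When $s$ is large and the side-information is sparse, a demanded message almost never shares a sender with a message known to its receiver. Serving the sub-problems separately then saves almost nothing. We show that nearly all of the single-sender gain can nevertheless be recovered, by coding jointly across *unrelated* parts of the problem.

The results are listed below. The first and the last assume that $m\ge s^C$ for a constant $C$, and hold with high probability.

- If each receiver knows at most $d$ messages, the optimal linear rate is at most $\lambda(d+1,r)+\varepsilon$ times the single-sender linear rate. Here $\lambda(d+1,r)\le 1+d/r$ is an optimal storage overhead, and no smaller constant works for all $s$. The interactions and the message length are arbitrary.
- For large $s$, no code, linear or not, guarantees a factor below $\prod_{j=2}^{d+1}\frac{jr}{jr-1}$. For fixed $\varepsilon$, the replication that linear codes need for the factor $1+\varepsilon$ lies between $\Omega(\log d)$ and $d^{o(1)}$.
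- Any function with $b$ output bits can be computed on many suitably placed instances with $b+\varepsilon$ bits per instance. The senders do not interact, and none of them sees two inputs of one instance.
- For planar digraphs and digraphs with bounded strong components, constant replication achieves $1+\varepsilon$ times the optimal single-sender rate over all codes.

The closest earlier construction is an example in [3, Section VI], where four senders serve three unrelated pairs of receivers with four bits. Our linear codes extend it by transposing storage codes with disjoint recovery sets [10]–[14]. A similar transposition is used in homomorphic secret sharing [15]. The product in our converse resembles the Tamo–Barg bound for storage codes [16], although the setting and the proof differ. The non-linear construction uses the identity behind Beaver's multiplication protocol [17], with the inputs of other instances in place of random masks.

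Section II sets up the problem. Section III treats linear codes and proves the converses. Section IV treats non-linear codes, and Section V lists what remains open.

## II. Problem Formulation and Definitions

Write $[n]=\{1,\dots,n\}$. There are $m$ messages $\mathbf x_v\in\mathbb F_2^t$, $v\in[m]$. Receiver $v$ demands $\mathbf x_v$ and knows the messages of its out-neighbours in the side-information digraph $\mathcal D$. A *placement* $\mathcal P$ assigns to every message a non-empty subset of the $s$ senders, called its holders.

In an index code, each sender broadcasts a fixed number of bits that depend only on the messages it holds. Every receiver must decode its demand without error from all the broadcasts and its side-information. The code is linear if its encoders are $\mathbb F_2$-linear.

**Definition 1 (Broadcast rates).** The least total length of an index code, divided by $t$, is $\beta_t(\mathcal D,\mathcal P)$. For linear codes it is $\beta^l_t(\mathcal D,\mathcal P)$. The infima over $t$ are $\beta(\mathcal D,\mathcal P)$ and $\beta^l(\mathcal D,\mathcal P)$. By subadditivity they are also the limits as $t\to\infty$. We omit $\mathcal P$ when one sender holds all the messages.

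One sender can imitate many, so each multi-sender rate is at least the corresponding single-sender rate. Fixing some messages to constants turns a code into a code for the problem induced by the other messages.

**Definition 2 (Random placement).** In the random placement with *replication* $r$, each message receives $r$ labels. All labels are independent and uniform on $[s]$, and the holders of a message are the senders named by its labels. For given $\mathcal D$ and $t$, a statement holds *typically* if it has probability at least $1-e^{-\sqrt m}$.

The code may depend on the placement, but $\mathcal D$ may not.

**Definition 3 (Pooling scheme).** Let $h\ge2$, and let $f:\mathcal Z_1\times\dots\times\mathcal Z_h\to\mathbb F_2^b$ have finite input alphabets. A *pooling scheme* for $f$ with replication $r$ has $K$ *slots* and a finite set $U$ of *nodes*. Slot $k$ has inputs $z_{k,1},\dots,z_{k,h}$, and $z_{k,j}$ is seen by a set $U_{k,j}$ of at most $r$ nodes. Two conditions are required.

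1. For every $k$, the sets $U_{k,1},\dots,U_{k,h}$ are pairwise disjoint.
2. Each node sends a fixed number of bits that depend only on the inputs it sees, and these bits together always determine $f(z_{k,1},\dots,z_{k,h})$ for all $k$.

If $L$ bits are sent in total, the *cost* of the scheme is $L/K$.

**Definition 4.** Let $\lambda(h,r)$ be the infimum of the costs of pooling schemes for the XOR of $h$ bits that have linear encoders and replication $r$. Let

$$\gamma(h,r)=\prod_{j=2}^{h}\frac{jr}{jr-1},\qquad \gamma(1,r)=1 .$$

**Example 1 ([3]).** Let four nodes send $x_1+x_3+x_5$, $x_2+x_3+x_5$, $x_2+x_4+x_5$ and $x_2+x_4+x_6$. Sums of consecutive transmissions give $x_1+x_2$, $x_3+x_4$ and $x_5+x_6$. No node sees both bits of a pair. Hence $\lambda(2,3)\le4/3$, whereas one pair alone needs two bits.

## III. Main Results

Table I summarizes the bounds on the typical ratio of the multi-sender rate to the single-sender rate.

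| Side-information digraph | Codes | Ratio | Result |
|---|---|---|---|
| Out-degree at most $d$ | linear | $\le\lambda(d+1,r)+\varepsilon$ | Theorem 1 |
| Disjoint $(d+1)$-cliques | linear | $\ge\lambda(d+1,r)-\varepsilon$ | Theorem 2 |
| Disjoint $(d+1)$-cliques | all | $\ge\gamma(d+1,r)-\varepsilon$ | Theorem 2 |
| Planar, or bounded strong components | all | $\le1+\varepsilon$ for $r\ge r_0$ | Corollary 2 |

*Table I. Upper bounds assume $m\ge s^C$. Lower bounds assume that $s$ and $m$ are large.*

### A. Preliminary lemmas

**Lemma 1.** Each of the four rates in Definition 1 is typically within $m^{3/4}$ of its expectation.

*Proof.* Suppose that the labels of one message $\mathbf x_v$ change. We can run the old code with $\mathbf x_v$ replaced by zero, and send $\mathbf x_v$ uncoded. So the rate changes by at most one. By McDiarmid's inequality [18], a deviation of $m^{3/4}$ has probability at most $2e^{-2\sqrt m}\le e^{-\sqrt m}$. ∎

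The next two facts are standard.

**Lemma 2.** If $\mathcal D$ has average out-degree at most $d$, then $\beta(\mathcal D)\ge m/(d+1)$.

*Proof.* Order the vertices at random, and keep those that precede all their out-neighbours. The kept vertices induce an acyclic digraph, and by convexity their expected number is at least $m/(d+1)$. The size of any acyclic induced sub-digraph is a lower bound on $\beta$ [2]. ∎

**Lemma 3.** Let $V$ be the span of the linear forms transmitted by a linear index code. For every receiver $v$ and every linear form $\phi$ in $\mathbf x_v$, there is a form $\psi$ in the side-information of $v$ with $\phi+\psi\in V$.

*Proof.* Suppose that all forms in $V$ and all the side-information of $v$ vanish at $\mathbf x$. Receiver $v$ cannot distinguish $\mathbf x$ from $\mathbf 0$, so $\phi$ vanishes at $\mathbf x$. Thus $\phi$ lies in the span of $V$ and the side-information bits. ∎

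A pooling scheme needs a very particular placement. The next lemma shows that a random placement can be almost entirely covered by copies of it.

A *list* is a sequence of at most $h$ distinct messages. A *task* on a list is to compute $f(z_1,\dots,z_h)$. Here $z_j$ is a prescribed function of the $j$th message of the list, or a constant if the list has fewer than $j$ messages.

**Lemma 4.** Fix a pooling scheme for $f$ with replication $r$ and cost $L/K$. There is a constant $C_0$, depending only on the scheme, with the following property.

Let $s\ge2$ and $\Delta,W\ge1$. Fix at most $m$ lists carrying $J$ tasks in total. Suppose that each message is in at most $\Delta$ lists and each list carries at most $W$ tasks. Under the random placement with replication $r$, the senders can convey the values of all the tasks with expected total length at most

$$\frac LK\,J+s^{C_0}\,W\sqrt{\Delta m}.$$

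The encoders are linear if the scheme and the prescribed functions are linear and the constants are zero.

*Proof.* Add silent nodes so that every $U_{k,j}$ has exactly $r$ elements and disjointness is kept. Fix an order on each $U_{k,j}$. Extend each short list to length $h$ by dummy messages with fresh random labels. The *type* of a list, and of its tasks, is the sequence of its $hr$ labels. It is uniform on a set of $T=s^{hr}$ types.

Let $N_\tau$ be the number of tasks of type $\tau$, so that $\mathbb EN_\tau=J/T$. Lists without a common message have independent types, and each list meets at most $h\Delta$ lists. The covariance of the indicators that two lists have type $\tau$ is at most $1/T$. Hence $\sum_\tau\operatorname{Var}N_\tau\le h\Delta mW^2$, and $N=\max_\tau N_\tau$ satisfies

$$\mathbb EN\le J/T+W\sqrt{h\Delta m}.\tag{1}$$

For a map $\varphi:U\to[s]$, consider the copy of the scheme in which sender $\varphi(u)$ plays node $u$. Give slot $k$ of this copy the type $(\varphi(U_{k,1}),\dots,\varphi(U_{k,h}))$. The slot can serve any task of that type, because the senders playing $U_{k,j}$ can compute $z_j$.

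A *round* consists of one copy for every $\varphi$, and has length $Ls^{|U|}$. The $hr$ nodes of a slot are distinct. So a round has exactly $Ks^{|U|}/T$ slots of each type, and $\lceil NT/(Ks^{|U|})\rceil$ rounds serve all the tasks. Unused slots receive constant inputs. The total length is at most $(L/K)NT+Ls^{|U|}$. The claim follows from (1) and $s\ge2$. ∎

### B. Achievability with linear codes

**Theorem 1.** For all $d,r\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. Let $s\ge2$ and $m\ge s^C$, and let $\mathcal D$ be any digraph on $m$ vertices with out-degree at most $d$. Under the random placement with replication $r$, for each $t\ge1$, each of the following holds typically:

$$\begin{aligned}
(i)&\quad \beta_t^l(\mathcal D)\le\beta^l_t(\mathcal D,\mathcal P)\le\big(\lambda(d+1,r)+\varepsilon\big)\,\beta^l_t(\mathcal D),\\
(ii)&\quad \beta^l(\mathcal D)\le\beta^l(\mathcal D,\mathcal P)\le\big(\lambda(d+1,r)+\varepsilon\big)\,\beta^l(\mathcal D).
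\end{aligned}$$

*Proof.* Only the upper bounds need proof. We break an optimal single-sender code into short sums and pool them.

Let $h=d+1$, and fix a linear pooling scheme for XOR of cost at most $\lambda(h,r)+\varepsilon/2$. Take an optimal single-sender linear code. Lemma 3 gives $t$ forms for each receiver $v$, one for each bit of $\mathbf x_v$, whose values allow $v$ to decode. From these $mt$ forms choose a basis of their span. It has $J\le t\beta_t^l(\mathcal D)$ elements, and it suffices to convey their values.

At most $dm^{2/3}$ messages are known to more than $m^{1/3}$ receivers. Send these messages uncoded, and delete their terms from the chosen forms. The list of $v$ consists of the remaining messages among $\mathbf x_v$ and its side-information. Every chosen form of $v$ is an XOR of at most $h$ bits, each a linear function of one message in this list.

Apply Lemma 4 with $W=t$ and $\Delta=2m^{1/3}$. Dividing the length by $t$ gives

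$$\mathbb E\,\beta^l_t(\mathcal D,\mathcal P)\le\big(\lambda(h,r)+\tfrac\varepsilon2\big)\beta_t^l(\mathcal D)+(d+2s^{C_0})\,m^{2/3}.\tag{2}$$

The last term does not depend on $t$. Since $\beta^l\le\beta^l_t$, letting $t\to\infty$ gives (2) for $\beta^l$ as well. Choose $C$ so that $m\ge s^C$ implies

$$(d+2s^{C_0})m^{2/3}+m^{3/4}\le\frac{\varepsilon m}{2h}.$$

Lemmas 1 and 2 now give $(i)$ and $(ii)$. ∎

**Remark 1.** Suppose that the messages are instead partitioned into sets, each held by one sender, and the induced sub-problems are served separately. With probability at least $1-dr^2/s$, a message shares no holder with any of its out-neighbours. It is then a sink in its sub-problem, and the sinks form an acyclic set. So the best such partition has expected rate at least $(1-dr^2/s)m$. For disjoint $(d+1)$-cliques with $s\gg dr^2$ and $r\gg d$, this is nearly $d+1$ times the rate in Theorem 1.

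### C. Converse results

**Lemma 5.** Let the messages be partitioned into groups of sizes $h_1,\dots,h_K$, with each receiver knowing only messages of its own group. Suppose that every message has at most $r$ holders and that no sender holds two messages of one group. For uniform independent messages, the complete broadcast $Y$ of any index code satisfies

$$H(Y)\ge t\sum_k\gamma(h_k,r).$$

*Proof.* We use induction on the number of messages, the case of no messages being trivial. Write $\gamma(h)$ for $\gamma(h,r)$.

Suppose that some group is a single message $\mathbf x_v$. Then $Y$ determines $\mathbf x_v$, so $H(Y)=t+H(Y\mid\mathbf x_v)$. The induction hypothesis, applied for each value of $\mathbf x_v$, gives the claim.

Otherwise all $h_k\ge2$. Let $n\ge2$ be the number of senders that hold a message. For such a sender $i$, let $X_i$ be its messages and $Y_i$ its broadcast. Since $Y_i$ is a function both of $X_i$ and of $Y$,

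$$H(Y)\le\sum_iH(Y_i)\le\sum_iI(Y;X_i)=nH(Y)-\sum_iH(Y\mid X_i).$$

Fixing $X_i$ removes at most one message from each group, and group $k$ loses a message for at most $rh_k$ values of $i$. The induction hypothesis therefore gives

$$(n-1)H(Y)\ge\sum_iH(Y\mid X_i)\ge t\sum_k\Big[n\gamma(h_k)-rh_k\big(\gamma(h_k)-\gamma(h_k-1)\big)\Big].$$

By Definition 4, $rh(\gamma(h)-\gamma(h-1))=\gamma(h)$. So the right side equals $(n-1)\,t\sum_k\gamma(h_k)$. ∎

**Theorem 2.** Fix $d,r\ge1$ and $\varepsilon>0$. Let $\mathcal D$ be a disjoint union of bidirected cliques on $d+1$ vertices. For all sufficiently large $s$ and $m$, each of the following holds typically:

$$\begin{aligned}
(i)&\quad\beta^l(\mathcal D,\mathcal P)\ge\big(\lambda(d+1,r)-\varepsilon\big)\,\beta^l(\mathcal D),\\
(ii)&\quad\beta(\mathcal D,\mathcal P)\ge\big(\gamma(d+1,r)-\varepsilon\big)\,\beta(\mathcal D).
\end{aligned}$$

In particular, the constant $\lambda(d+1,r)$ in Theorem 1 is the best possible.

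*Proof.* Let $h=d+1$, so that $\beta(\mathcal D)=\beta^l(\mathcal D)=m/h$. Call a clique *scattered* if its $hr$ labels are distinct. The number $K_0$ of scattered cliques has expectation at least $(1-h^2r^2/s)\,m/h$. By Lemma 1, it suffices to prove for every placement that

$$\beta^l(\mathcal D,\mathcal P)\ge\lambda(h,r)K_0,\qquad\beta(\mathcal D,\mathcal P)\ge\gamma(h,r)K_0 .$$

Set the messages outside the scattered cliques to zero. The second inequality then follows from Lemma 5.

For the first, take a linear code with $t'=t-\lceil\log_2h\rceil\ge1$. Let $V_k$ be the space of forms in its span that involve only the messages $\mathbf x_{k,1},\dots,\mathbf x_{k,h}$ of the $k$th scattered clique. Let $\pi_j$ map such a form to its part in $\mathbf x_{k,j}$. By Lemma 3, each $\pi_j$ is onto.

Choose $c_1,\dots,c_{t'}\in V_k$ uniformly and independently. For each $j$, their images under $\pi_j$ are linearly dependent with probability less than $2^{t'-t}\le1/h$. So some choice makes them independent for all $j$. There are then linear maps $\iota_{k,j}:\mathbb F_2^{t'}\to\mathbb F_2^t$ such that $\pi_j(c_a)$, evaluated at $\iota_{k,j}(\mathbf z)$, is the $a$th bit of $\mathbf z$.

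Substitute $\mathbf x_{k,j}=\iota_{k,j}(\mathbf z_{k,j})$. The broadcast now determines $\sum_j\mathbf z_{k,j}$ for every $k$. It is thus a linear pooling scheme for XOR with $K_0t'$ slots, and its length is at least $\lambda(h,r)K_0t'$. Divide by $t$ and let $t\to\infty$. ∎

### D. The optimal factor

An *$(h,r)$ storage code* encodes $K$ information bits linearly into $L$ bits, which are distributed among nodes. Each information bit must be recoverable from each of $h$ pairwise disjoint sets of at most $r$ nodes. The *overhead* is $L/K$. These are the private information retrieval array codes of [10], with a bound on the size of the recovery sets.

**Lemma 6.** $\lambda(h,r)$ is the infimum of the overheads of $(h,r)$ storage codes.

*Proof.* A linear scheme sends $\mathbf y=\sum_{k,j}z_{k,j}\,\mathbf g_{k,j}$, where $\mathbf g_{k,j}\in\mathbb F_2^L$ is supported on the positions of the nodes in $U_{k,j}$. The $K$ sums are determined by $\mathbf y$ if and only if some $K\times L$ matrix $\mathbf G$ satisfies $\mathbf G\mathbf g_{k,j}=\mathbf e_k$ for all $k,j$, where $\mathbf e_k$ is the $k$th unit vector. The same equations say that, in the code with generator matrix $\mathbf G$, information bit $k$ is recoverable from each $U_{k,j}$. ∎

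Known storage codes now give upper bounds. Part $(ii)$ below uses the code of Wang and Zhang [11]. Part $(iii)$ uses multiplicity codes [12], with parameters in the spirit of [13] and disjoint recovery sets as in [14]. We include the verifications.

**Theorem 3.** Let $h\ge2$ and $r\ge1$.

$(i)$ $\lambda(h,r)\ge\gamma(h,r)\ge\big(\frac{h+1}2\big)^{1/r}$, and $\lambda(2,r)=\gamma(2,r)=\frac{2r}{2r-1}$ for odd $r$.

$(ii)$ $\lambda(h,r)\le1+(h-1)/r$.

$(iii)$ Let $n\ge2$, and let $\mu\ge2$ be a power of two. If $h\le\mu^{n(n-1)}$ and $r\ge\mu^{2n}$, then $\lambda(h,r)\le e^{2n^2/\mu}$.

*Proof.* $(i)$ A pooling scheme for XOR is an index code for $K$ disjoint cliques with $t=1$. So Lemma 5 gives $\lambda\ge\gamma$. Also, $\ln\gamma\ge\sum_{j=2}^h\frac1{jr}\ge\frac1r\ln\frac{h+1}2$.

For odd $r$, store the even-weight code of length $2r$ with one bit per node. The vectors of weight $r$ span $\mathbb F_2^{2r}$. Hence $2r-1$ of the sums $\sum_{i\in A}c_i$ with $|A|=r$ can serve as information bits. Each is recoverable from $A$ and from its complement.

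$(ii)$ Let $n=r+h-1$. Take an information bit $u_B$ for each $(r-1)$-subset $B$ of $[n-1]$, and set $u_B=0$ when $n\in B$. For each $r$-subset $A$ of $[n]$, one node stores $c_A=\sum_{a\in A}u_{A\setminus\{a\}}$. Then $c_{B\cup\{n\}}=u_B$.

For every $(r+1)$-set $E$ we have $\sum_{a\in E}c_{E\setminus\{a\}}=0$, since each information bit in the sum occurs twice. So $c_A$ is recoverable from its own node and, for each of the $h-1$ elements $i\notin A$, from the $r$ other $r$-subsets of $A\cup\{i\}$. These $h$ sets of nodes are disjoint. The overhead is $\binom nr/\binom{n-1}{r-1}=n/r$.

$(iii)$ Let $q=\mu^{n+1}$, and consider polynomials $P$ in $n$ variables over $\mathbb F_q$ of total degree less than $\mu(q-1)$. Node $a\in\mathbb F_q^n$ stores the homogeneous parts $P_{a,j}$ of $P(a+Z)$ of degrees $j<\mu$. A non-zero polynomial of degree less than $\mu q$ cannot vanish to order $\mu$ on all of $\mathbb F_q^n$ [19]. So the encoding is injective, and its overhead is

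$$q^n\prod_{i=0}^{n-1}\frac{\mu+i}{\mu(q-1)+i}\le\Big(1+\frac n\mu\Big)^n\Big(1+\frac1{q-1}\Big)^n\le e^{2n^2/\mu}.$$

For $w\in\mathbb F_q^{n-1}$, let $Q(T)=P(a+T(1,w))$. Node $a+\tau(1,w)$ determines $Q$ modulo $(T-\tau)^\mu$. The $q-1$ nodes with $\tau\ne0$ therefore determine $Q$, and with it the coefficients $P_{a,j}(1,w)$. As a polynomial in $w$, each of these has degree less than $\mu$. It is thus determined by its values on any grid $B_1\times\dots\times B_{n-1}$ with all $|B_i|=\mu$, and it determines $P_{a,j}$.

Partition $\mathbb F_q^{n-1}$ into $(q/\mu)^{n-1}=\mu^{n(n-1)}$ such grids. They give disjoint recovery sets for node $a$, each of size $\mu^{n-1}(q-1)<\mu^{2n}$. Finally, regard the code as binary, and take an information set of stored bits as the information bits. ∎

**Corollary 1.** For fixed $d$, we have $\lambda(d+1,r)=1+\Theta(1/r)$. For fixed $\varepsilon\in(0,1]$ and $d\ge3$, the least $r$ with $\lambda(d+1,r)\le1+\varepsilon$ satisfies

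$$\frac1\varepsilon\ln\frac{d+2}2\le r\le\min\Big\{\lceil d/\varepsilon\rceil,\ \exp\big(O_\varepsilon(\sqrt{\log d\,\log\log d})\big)\Big\}.$$

*Proof.* All but the last bound follow from Theorem 3$(i)$ and $(ii)$. For the last, let $\mu_n$ be the least power of two that is at least $4n^2/\varepsilon$. Take the least $n\ge2$ with $\mu_n^{n(n-1)}\ge d+1$. Then $n=O(\sqrt{\log d/\log\log d})$, and $(iii)$ applies with $r=\mu_n^{2n}$. ∎

## IV. Extension of the Results to Non-Linear Codes

Non-linear single-sender codes can outperform all linear codes by a factor polynomial in the number of messages [20]. Their encoders need not be sums, so Lemma 6 does not apply to them. In this section we pool arbitrary functions.

### A. Pooling schemes for arbitrary functions

**Example 2.** Let $f(x,y)=xy$ on bits, and arrange $n^2$ instances in a square. Let one node per row send the sum $G$ of the $x$-inputs in its row. Let one node per column send the sum $G'$ of the $y$-inputs in its column. This costs $2/n$ bits per instance.

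For a given instance, $R=G+x$ and $R'=G'+y$ depend only on other instances, and on only one input of each. Moreover,

$$xy=GG'+(xR'+RR')+yR.$$

The first term is known from the broadcasts. The second does not involve $y$, and the third does not involve $x$. What remains is an XOR of two separately held bits, which can be pooled.

**Theorem 4.** For every function $f:\mathcal Z_1\times\dots\times\mathcal Z_h\to\mathbb F_2^b$ on finite alphabets there is a constant $A_f$ such that, for every $n\ge1$, $f$ has a pooling scheme with replication $(hn)^h$ and cost at most $b+A_f/n$.

*Proof.* Say that $f$ has *order* $\ell$ if $f=\sum_{|S|=\ell}f_S$, where $f_S$ depends only on the arguments indexed by $S\subseteq[h]$. Every function has order $h$. We prove by induction on $\ell$ that every function of order $\ell$ has a scheme with replication $n(hn)^{\ell-1}$ and cost at most $b+A_f/n$, where $A_f$ does not depend on $n$.

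If $\ell=1$, then $f=\sum_jf_j(z_j)$. Apply the scheme from Theorem 3$(ii)$ with $r=n$ to each output bit, using the same nodes each time. The cost is $b+b(h-1)/n$. Now let $\ell\ge2$.

*Reducing the order.* For $z\in\mathcal Z_j$, let $e(z)\in\mathbb F_2^{\mathcal Z_j}$ be its indicator vector. For vectors $w_j\in\mathbb F_2^{\mathcal Z_j}$, define

$$F_S\big((w_j)_{j\in S}\big)=\sum_{z_S}f_S(z_S)\prod_{j\in S}w_j(z_j).$$

This map is multilinear and agrees with $f_S$ on indicator vectors.

Let $\mathcal R=\prod_i\mathbb F_2^{\mathcal Z_i}$. We define a function $f'$ whose $j$th argument is a pair $(z_j,R^j)\in\mathcal Z_j\times\mathcal R$, by

$$f'=\sum_{|S|=\ell}\ \sum_{T\subsetneq S}F_S\Big(\big(e(z_j)\big)_{j\in T},\ \big(R^{\,j(T)}_i\big)_{i\in S\setminus T}\Big).$$

Here $j(T)=\min T$ and $j(\emptyset)=1$. Each term depends on at most $\ell-1$ arguments, so $f'$ has order $\ell-1$. Neither $f'$ nor its alphabets depend on $n$. By multilinearity, for every $R\in\mathcal R$,

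$$f(z_1,\dots,z_h)=\sum_{|S|=\ell}F_S\big((e(z_j)+R_j)_{j\in S}\big)+f'\big((z_1,R),\dots,(z_h,R)\big).\tag{3}$$

By induction, $f'$ has a scheme with replication $r'=n(hn)^{\ell-2}$ and cost at most $b+A_{f'}/n$. Let it have $K'$ slots and node sets $U'_{k,j}\subseteq U'$.

*Construction.* The slots of the new scheme are the pairs $(k,p)\in[K']\times[n]^h$, with inputs $z_{k,p,j}$. Let $\Lambda_i(p)$ be the line of the $n$ points that agree with $p$ outside coordinate $i$. Put

$$G_i(k,p)=\sum_{p'\in\Lambda_i(p)}e(z_{k,p',i}),\qquad R_i(k,p)=\sum_{p'\in\Lambda_i(p)\setminus\{p\}}e(z_{k,p',i}),$$

and $R(k,p)=(R_1(k,p),\dots,R_h(k,p))$. There are two kinds of nodes.

- For every $k$, every $i$ and every line in direction $i$, a *line node* sees input $i$ of the slots $(k,p')$ on that line. It sends the corresponding $G_i$, which has $|\mathcal Z_i|$ bits.
- For every $p$, the nodes $(u,p)$ with $u\in U'$ run a copy of the scheme for $f'$. Input $j$ of its slot $k$ is $(z_{k,p,j},R(k,p))$. Thus, for $u\in U'_{k,j}$, node $(u,p)$ sees $z_{k,p,j}$ and all $z_{k,p',i}$ with $i\in[h]$ and $p'\in\Lambda_i(p)\setminus\{p\}$.

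*Decoding.* We have $e(z_{k,p,j})+R_j(k,p)=G_j(k,p)$. So the line nodes supply the first sum in (3), and the copy indexed by $p$ supplies the value of $f'$.

*Disjointness.* A line node sees only one input index. Consider a node $(u,p)$ and a slot $(k,p')$. If $p'=p$, the node sees input $j$ only when $u\in U'_{k,j}$, which holds for at most one $j$. If $p'\ne p$, it sees input $i$ only when $p$ and $p'$ differ exactly in coordinate $i$, which holds for at most one $i$.

*Replication.* Input $z_{k,p,j}$ is seen by one line node and by at most $r'$ nodes $(u,p)$. For each of the $n-1$ other points $p'\in\Lambda_j(p)$, it is also seen by at most $hr'$ nodes $(u,p')$. Since $h\ge2$, the total is at most $1+r'+(n-1)hr'\le hnr'$.

*Cost.* Each line node serves $n$ slots. So the cost is at most $b+(A_{f'}+\sum_i|\mathcal Z_i|)/n$, which completes the induction. ∎

If $f$ is onto, no scheme has cost below $b$. So the limiting cost in Theorem 4 is optimal.

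**Remark 2.** Apply Theorem 4 to a nearly optimal encoder of any digraph $\mathcal F$ on $h\ge2$ vertices. This gives a placement of $K$ disjoint copies of $\mathcal F$ with rate at most $K(\beta(\mathcal F)+\varepsilon)$. Each copy alone has rate $h$, because its messages have disjoint sets of holders. Thus problems that individually admit no coding gain can jointly recover almost all of their single-sender gain.

### B. Application to the multi-sender ICP

**Definition 5.** A digraph on $m$ vertices is *$(\eta,c)$-fragmentable* if deleting at most $\eta m$ vertices leaves strongly connected components of at most $c$ vertices each.

We use the following known fact. It combines the invariance of $\beta$ under deleting edges that lie on no directed cycle [21] with the additivity of $\beta$ over disjoint unions [22, Lemma 2.16].

**Lemma 7 ([21], [22]).** The single-sender rate $\beta$ of a digraph is the sum of the rates of its strongly connected components.

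**Theorem 5.** For all $c\ge1$ and $\varepsilon>0$ there are constants $r_0$ and $C$ with the following property. Let $r\ge r_0$, $s\ge2$ and $m\ge s^C$, and let $\mathcal D$ be an $(\eta,c)$-fragmentable digraph on $m$ vertices. Then typically

$$\beta(\mathcal D)\le\beta(\mathcal D,\mathcal P)\le\beta(\mathcal D)+(\eta+\varepsilon)m .$$

*Proof.* We pool the optimal encoders of isomorphic components. Up to isomorphism, there are finitely many digraphs $\mathcal F$ on at most $c$ vertices. Choose $t$ such that $\beta_t(\mathcal F)\le\beta(\mathcal F)+\varepsilon/4$ for all of them.

Regard an optimal $t$-bit encoder of $\mathcal F$ as a function of $h=\max\{c,2\}$ arguments, adding constant arguments if necessary. By Theorem 4, there is an $r_0$ such that each of these functions has a pooling scheme with replication $r_0$ and cost at most $t(\beta(\mathcal F)+\varepsilon/2)$. We use only the first $r_0$ labels of each message.

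Send the deleted messages uncoded. Each remaining component $\mathcal D_a$ is a list carrying one task, namely its encoder. Its receivers can decode from the value of this task. Apply Lemma 4 with $W=\Delta=1$ separately to each isomorphism class. There are at most $m$ components, so for some $C_1=C_1(c,\varepsilon)$,

$$\mathbb E\,\beta(\mathcal D,\mathcal P)\le\eta m+\sum_a\beta(\mathcal D_a)+\frac{\varepsilon m}2+s^{C_1}\sqrt m .$$

By Lemma 7, the sum is the rate of an induced sub-digraph of $\mathcal D$, and hence is at most $\beta(\mathcal D)$. Choose $C$ so that $m\ge s^C$ implies $s^{C_1}\sqrt m+m^{3/4}\le\varepsilon m/2$, and apply Lemma 1. ∎

**Corollary 2.** Consider either the digraphs whose underlying graph is planar, or the digraphs whose strong components have at most $c$ vertices. For every $\varepsilon>0$ there are $r_0$ and $C$, depending only on $\varepsilon$ and the class, with the following property. For $r\ge r_0$, $s\ge2$ and $m\ge s^C$, every $m$-vertex digraph in the class typically satisfies

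$$\beta(\mathcal D,\mathcal P)\le(1+\varepsilon)\,\beta(\mathcal D).$$

*Proof.* In the second class, $\mathcal D$ is $(0,c)$-fragmentable, and $\beta(\mathcal D)\ge m/c$ by Lemma 7. Apply Theorem 5 with $\varepsilon/c$ in place of $\varepsilon$.

In a planar graph, deleting $O(m/\sqrt c)$ vertices leaves components of at most $c$ vertices [23]. So $\mathcal D$ is $(\varepsilon/14,c)$-fragmentable for some $c=c(\varepsilon)$. Its average out-degree is below six, so $\beta(\mathcal D)\ge m/7$ by Lemma 2. Apply Theorem 5 with $\varepsilon/14$ in place of $\varepsilon$. ∎

Disjoint $2$-cliques are planar and have strong components of size two. Hence Theorem 2$(ii)$ shows that $r_0\ge1/(2\varepsilon)$ is necessary, both in the planar case and for every $c\ge2$.

## V. Conclusion and Future Work

For random placements of sufficiently many messages, a replication that does not grow with the number of senders reduces the multi-sender ICP to the single-sender ICP, up to an arbitrarily small loss. We proved this for linear rates of all digraphs of bounded out-degree, where the best factor is exactly $\lambda(d+1,r)$. We proved it for unrestricted rates of planar digraphs and of digraphs with bounded strong components.

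Three questions remain open.

1. Does Corollary 2 extend to all digraphs of bounded out-degree, including expanders?
2. What is $\lambda(h,r)$ in general? By Theorem 2 and Lemma 6, closing the gap in Corollary 1 is equivalent to a question about storage codes.
3. How many messages are needed? The exponents $C$ in our proofs are large, because Lemma 4 uses every map from the nodes of a scheme to the senders.
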